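\documentclass[letterpaper, 10 pt, conference, onecolumn]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Loss}{\mathcal{L}}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\logit}{logit}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\renewcommand{\QED}{\hfill$\square$}

\title{\LARGE \bf Strategic Inference with Observed Sampling:\\ The Asymptotic Cost of Being Watched}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An attacker adaptively samples targets with unknown Bernoulli parameters $p$, then plays a finite zero-sum game against a defender who knows $p$. The defender sees which targets are sampled, but not the outcomes. We determine, to first order as $\eps\to0$, the expected number of samples needed to secure the value of the game within $\eps$. We assume that payoffs are polynomial in $p$ and that the attacker's optimal mixed action is unique for almost every $p$. Let $Z$ be the null set where this action fails to be analytic or changes support. For $p\notin Z$ the answer is $(T+o(1))\log(1/\eps)$, where $T$ is the characteristic time for testing $p$ against $Z$. For $p\in Z$, a power of $1/\eps$ is needed. The upper bound holds when every sampling choice is observed, while the lower bounds hold when only the number of samples is observed. Thus timing alone costs the attacker as much, to first order, as full surveillance of its choices. If the outcomes are also public, order $\eps^{-2}$ samples are needed at almost every $p$ where the optimal action is not locally constant. If nothing is observed, the constant $T$ can drop by an arbitrarily large factor, already with two targets.
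\end{abstract}

\section{INTRODUCTION}

An agent that gathers data before acting usually leaves a trace. Others can see where it looked and for how long, even when they cannot see what it found. Because the agent chooses each measurement in light of the earlier ones, the trace carries information about what it is going to do.

Cyber security gives a concrete case. An intruder probes several servers before attacking one of them. The operator knows how vulnerable each server is and logs every probe, but does not know what the intruder got back. Repeated probing of one server suggests where the attack will land, and so may an early end to the probing. The intruder must therefore collect enough information to act well while remaining unpredictable to someone who already knows the truth.

Miehling, Dong, Langbort and Ba{\c s}ar \cite{mdlb} isolated this information structure in a game with two targets and one private sample, and characterized its pure equilibria. They left open the signaling game that arises when there are several unknown targets and the attacker makes sampling decisions that the defender observes. In this paper we solve that game in the limit of high accuracy, for a general class of terminal payoffs. Our question is how many samples the attacker needs in order to do almost as well as if it knew the parameters, and how that number depends on what the defender sees.

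\subsection{Background \& Related Work}

In strategic experimentation \cite{bh}, including the version with private outcomes \cite{rsv}, agents watch one another in order to learn the state. In private sequential learning \cite{txx}, a learner conceals the state from an observer of its queries. Our observer knows the state, so the learner can conceal only its own action.

The closest quantitative results concern matrix games with noisy entries. Maiti, Jamieson and Ratliff \cite{mjr} give instance-dependent bounds for $n\times2$ games, and show that identifying an $\eps$-equilibrium can require order $\eps^{-2}$ samples. Jiang and Zhang \cite{jz} obtain an estimate of an equilibrium with \emph{bias} $\eps$ from $O(\eps^{-1}\log(1/\eps))$ samples. Small bias is what suffices against a defender who observes nothing. Their algorithm is efficient and allows bounded noise and multiple equilibria. Neither work treats an opponent who sees the sampling choices but not the outcomes. Characteristic times of the kind that appear below go back to Chernoff \cite{chernoff}, and give the exact complexity of best-arm identification \cite{gk}.

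Drawing an action whose law is a prescribed function of unknown Bernoulli parameters is the \emph{Bernoulli factory} problem \cite{ko,np}, which has been applied to mechanism design \cite{dhkn}. We borrow two ideas from it: producing rational functions by rejection on blocks of samples \cite{mp}, and correcting the bias of early outputs at later stages \cite{ko,np}. In our game a late correction fails, because the defender sees when the attacker stops. Running times of samplers have also been studied as a side channel in differential privacy \cite{ar}, where the secret is the input.

\subsection{Contribution}

Under Assumption \ref{as} below, we find the optimal first-order sample cost of the signaling game at every nonsingular parameter, and show that singular parameters cost a power of $1/\eps$ (Theorem \ref{thm:main}). For almost every matrix game with Bernoulli entries, this replaces the $\eps^{-1}\log(1/\eps)$ rate of \cite{jz} by $\log(1/\eps)$ with the optimal constant, against a better informed opponent. The two main ingredients are a rigidity property of early attacks (Lemma \ref{lem:slow}) and a randomized stopping rule that reveals almost nothing about the attack (Lemma \ref{lem:batch}). Theorems \ref{thm:hid} and \ref{thm:pub} treat defenders who see nothing and everything. The results are asymptotic and pointwise in the parameter, and we make no claim of computational efficiency.

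\section{THE GAME MODEL}

There are $d$ uncertain targets, with parameter $p\in\Theta=(0,1)^d$ known only to the defender. Sampling target $k$ returns an independent $\text{Bernoulli}(p_k)$ outcome. After each history the attacker, possibly at random, either samples a target or stops. We write $N_k$ for the number of samples of target $k$ and require $N=\sum_kN_k$ to be almost surely finite for every $p$. Once sampling stops, the attacker chooses a row $i$ and the defender simultaneously chooses a column $j$ of a finite matrix $A(p)$. The defender pays $A_{ij}(p)$.

We compare four regimes, according to what the defender observes before moving:
\begin{itemize}
\item \emph{hidden}: nothing;
\item \emph{timing}: the number $N$;
\item \emph{choices}: the sequence of sampled targets;
\item \emph{public}: the sampled targets and their outcomes.
\end{itemize}
The third is the signaling game proposed in \cite{mdlb}.

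\subsection{Payoffs \& Singular Parameters}

Let $\Delta$ be the simplex of the attacker's mixed actions and $v(p)$ the value of $A(p)$. A mixed action is \emph{optimal at $p$} if it guarantees $v(p)$ in $A(p)$. The following is assumed throughout.

\begin{assumption}\label{as}
The entries of $A(p)$ are polynomials in $p$, and for Lebesgue almost every $p$ the attacker has a unique optimal mixed action.
\end{assumption}

This covers the game of \cite{mdlb}, its $d$-target version $A_{ij}=Rp_i-c\,\mathbb{I}\{i=j\}$ with $R,c>0$, and the completely unknown matrix $A_{ij}=p_{ij}$ (see \cite{bks} for generic uniqueness).

Call $p\in\Theta$ \emph{regular} if, on some neighborhood of $p$, there is a real-analytic map $f$ into $\Delta$ such that $f(q)$ is optimal at $q$ and its support does not depend on $q$. Otherwise $p$ is \emph{singular}. Let $Z$ be the set of singular parameters, and call the connected components of $\Theta\setminus Z$ \emph{cells}. We also need
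\begin{align*}
Z_i&=\{q\in\Theta:\text{some optimal action at $q$ gives row $i$ probability }0\},\\
Z_i^0&=\{q\in\Theta:\text{every optimal action at $q$ gives row $i$ probability }0\}.
\end{align*}

We write $|\cdot|$ for the $\ell_1$ norm, $\|\cdot\|$ for the maximum norm, and $\kl$ for the Bernoulli relative entropy. For $w\in[0,\infty)^d$ and $Y\subseteq\Theta$, put
\begin{align*}
K_w(p,q)=\sum_kw_k\kl(p_k,q_k),\qquad
T(p;Y)=\inf\big\{|w|:K_w(p,q)\ge1\text{ for all }q\in Y\big\}.
\end{align*}
This is the characteristic time for testing $p$ against $Y$. It is finite when $p$ is outside the closure of $Y$, and $T(p;\emptyset)=0$.

\subsection{Best Responses \& Safe Strategies}

Fix an attacker strategy. Let $u^s_i(q)$ be the probability, under parameter $q$, that the defender observes $s$ and the attacker plays $i$. On observing $s$, the defender infers the law $u^s(q)/|u^s(q)|$ for the attack and chooses a best column against it. The attacker then receives $v(q)-\Loss(q)$ in expectation, where
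\begin{align*}
\Loss(q)=\sum_s\ell_q\big(u^s(q)\big),\qquad \ell_q(u)=v(q)\sum_iu_i-\min_j\sum_iu_iA_{ij}(q).
\end{align*}
The function $\ell_q$ is nonnegative on $u\ge0$, positively homogeneous, subadditive, and Lipschitz uniformly in $q$. In particular, refining the defender's observation can only increase the \emph{loss} $\Loss$.

A strategy is \emph{$\eps$-safe} in a regime if $\Loss(q)\le\eps$ for all $q\in\Theta$. It is \emph{$\eps$-optimal under a prior} $\mu$ if $\int\Loss\,d\mu\le\eps$. The defender can always hold the attacker to $v(q)$, so either property gives an $\eps$-saddle point of the Bayesian game. The \emph{sample cost} of a regime is
\begin{align*}
N_\eps(p)=\inf\{\Ex_pN:\text{the strategy is $\eps$-safe in that regime}\},
\end{align*}
and the regime is indicated by a superscript. Throughout, $L=\log(1/\eps)$.

If $\xi$ is optimal at $\tilde q\in[0,1]^d$, then
\begin{align}\label{eq:plug}
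\ell_q(\xi)\le2\max_{i,j}|A_{ij}(q)-A_{ij}(\tilde q)|=O(|q-\tilde q|).
\end{align}
Hence the \emph{plug-in rule}, which plays optimally for the empirical means, is $\eps$-safe in every regime with $O(\eps^{-2})$ samples.

The next lemma collects standard consequences of the theory of basic solutions \cite{ss}.

\begin{lemma}\label{lem:struct}
There are a nonzero polynomial $D$ and a constant $C$ with the following properties. Call the connected components of $\{q\in\Theta:D(q)\ne0\}$ \emph{pieces}.
\begin{enumerate}
\item On each piece the optimal action $f(q)$ is unique, rational in $q$ and of constant support, and
\begin{align}\label{eq:eb}
|D(q)|\cdot\big|u-|u|f(q)\big|\le C\,\ell_q(u)\qquad\text{for all }u\ge0.
\end{align}
\item The set $Z$ is null and closed in $\Theta$. On each cell $f$ is well defined and has constant support, and $f=P/Q$ for polynomials $P=(P_i)$ and $Q$, where $Q$ has no zero in the cell.
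\item For $q\in Z_i^0$ there is $C_q$ such that $u_i\le C_q\,\ell_q(u)$ for all $u\ge0$.
\end{enumerate}
\end{lemma}

\noindent\emph{Proof:} See Appendix \ref{app:struct}.

\section{OPTIMAL SAMPLING UNDER OBSERVATION}

The first step shows that, at a singular parameter, a good attacker almost never attacks early. This holds even when a single mixed action is nearly optimal at all nearby parameters.

\begin{lemma}\label{lem:slow}
Let $q^\circ\in Z$, and let $\mu$ have a positive continuous density on $\Theta$. There is $C$ such that every strategy that is $\eps$-optimal under $\mu$ in the timing regime satisfies
\begin{align*}
\Pb_{q^\circ}(N\le n)\le Cn^C\eps\qquad\text{for all }n\ge1.
\end{align*}
\end{lemma}

\noindent\emph{Proof:} See Appendix \ref{app:slow}.

\smallskip
Stopping early is therefore a test that rules out $Z$. The second step shows that the samples needed for this test are also enough to play. A \emph{batch} takes prescribed numbers of samples in a fixed order, and then either attacks or abstains according to a randomized rule. Its \emph{size} is its total number of samples, and $u_i(q)$ denotes the probability that it attacks with row $i$.

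\begin{lemma}\label{lem:batch}
Let $p$ be regular, let $\eta\in(0,1)$, and let $w\in(0,\infty)^d$ satisfy $\inf_{q\in Z}K_w(p,q)>1$. There is a neighborhood $V$ of $p$ such that, for all small $\eps$, some batch of size $|w|L+O(1)$ satisfies
\begin{align*}
\ell_q(u(q))\le\eps/L^2\quad\text{for all }q\in\Theta,\qquad |u(q)|\ge1-\eta\quad\text{for all }q\in V.
\end{align*}
If $f$ is constant on the cell of $p$, then given the samples and the decision to attack, the attack has law $f(p)$.
\end{lemma}

\noindent\emph{Proof:} See Appendix \ref{app:batch}.

\smallskip
Together these lemmas give the main result.

\begin{theorem}\label{thm:main}
Under Assumption \ref{as}, the following hold as $\eps\to0$.
\begin{enumerate}
\item There is one family of strategies $(\sigma_\eps)$, with $\sigma_\eps$ being $\eps$-safe in the choices regime, such that $\Ex_pN/L\to T(p;Z)$ at every regular $p$.
\item Let $\mu$ have a positive continuous density on $\Theta$, for instance a product of beta priors. Every family that is $\eps$-optimal under $\mu$ in the timing regime has $\liminf\Ex_pN/L\ge T(p;Z)$ at every regular $p$. At every singular $p$ it has $\Ex_pN\ge\eps^{-\kappa}$ for some $\kappa>0$ and all small $\eps$.
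\end{enumerate}
In particular, at every regular $p$,
\begin{align*}
\lim_{\eps\to0}\frac{N_\eps^{\rm timing}(p)}{\log(1/\eps)}=\lim_{\eps\to0}\frac{N_\eps^{\rm choices}(p)}{\log(1/\eps)}=T(p;Z).
\end{align*}
\end{theorem}

\noindent\emph{Proof:} See Appendix \ref{app:main}.

\smallskip
The two remaining regimes show what the attacker loses by being watched, and what it gains by keeping its outcomes private.

\begin{theorem}\label{thm:hid}
Under Assumption \ref{as}, for almost every $p$, with $S$ the support of $f(p)$,
\begin{align*}
\sum_{i\in S}f_i(p)\,T(p;Z_i^0)\le\liminf_{\eps\to0}\frac{N_\eps^{\rm hidden}(p)}{L}\le\limsup_{\eps\to0}\frac{N_\eps^{\rm hidden}(p)}{L}\le\sum_{i\in S}f_i(p)\,T(p;Z_i).
\end{align*}
The bounds coincide if $Z_i^0$ is dense in $Z_i$ for each $i\in S$.
\end{theorem}

\noindent\emph{Proof:} See Appendix \ref{app:hid}.

\smallskip
The density condition holds whenever arbitrarily small changes of $p$ can strictly lower all entries of row $i$ and leave the other rows fixed. Indeed, at a point of $Z_i$ such a change preserves the value and makes every action that uses $i$ suboptimal. This covers the $d$-target game and the completely unknown matrix. Unlike in Theorem \ref{thm:main}, the strategy behind the upper bound is tuned to $p$, although it is safe at every parameter.

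\begin{theorem}\label{thm:pub}
Under Assumption \ref{as}, for almost every $p$: if $f$ is constant on the cell of $p$, then $N_\eps^{\rm public}(p)/L\to T(p;Z)$, and otherwise $N_\eps^{\rm public}(p)$ is of exact order $\eps^{-2}$.
\end{theorem}

\noindent\emph{Proof:} See Appendix \ref{app:pub}.

\subsection{Discussion}

The regimes differ in what the attacker has to certify. When hidden, it can draw a row first and certify only that this row belongs to the optimal support. When watched, it must certify the cell, and hence the entire formula for its optimal action. This involves rows that it will not play on this occasion, and boundaries across which its own support does not change. When the outcomes are public, it must also learn the numerical value of $f(p)$.

At regular parameters, the lower bound in Theorem \ref{thm:main} uses only the event $\{N\le L^2\}$. So a defender who is told one bit, namely whether the attack came before this deadline, imposes the same first-order cost as one who logs every sampling choice.

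Consider the game of \cite{mdlb}. Target $a$ is worth $pR$, target $b$ is worth $\gamma R$, and capture costs $c$. Suppose that $p_\pm=\gamma\pm c/R$ lie in $(0,1)$. The optimal probability of attacking $a$ is $0$ below $p_-$, is $1/2$ between $p_-$ and $p_+$, and is $1$ above $p_+$. Thus $Z=\{p_-,p_+\}$, $Z_a=(0,p_-]$ and $Z_b=[p_+,1)$, while $Z_a^0$ and $Z_b^0$ are the corresponding open intervals. Table \ref{tab} gives the resulting constants.

\begin{table}[h]
\caption{\textsc{Limit of $N_\eps(p)/\log(1/\eps)$ with two targets}, where $t_\pm=1/\kl(p,p_\pm)$.}
\label{tab}
\centering
\begin{tabular}{l|ccc}
 & $p<p_-$ & $p_-<p<p_+$ & $p>p_+$\\ \hline
hidden & $t_+$ & $(t_-+t_+)/2$ & $t_-$\\
timing, choices, public & $t_-$ & $\max(t_-,t_+)$ & $t_+$
\end{tabular}
\end{table}

For the values $R=1$, $c=0.1$, $\gamma=1/2$ used in \cite{mdlb}, and $p=0.62$, the constant is about $10$ when the attacker is hidden and about $1190$ when it is watched. The ratio diverges as $p\downarrow p_+$. A hidden attacker can afford to attack $a$ early by mistake when the parameter is in the middle interval, because it can compensate by favoring $b$ in long runs. A defender with a clock tells these runs apart and exploits each of them.

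In this game $f$ is piecewise constant, so private outcomes bring a watched attacker no first-order gain. Suppose instead that a captured attacker also forfeits its reward. Then $f_a(p)=(\gamma R+c)/(pR+\gamma R+2c)$ and $Z$ is empty. A watched attacker now needs $o(L)$ samples if its outcomes are private, and order $\eps^{-2}$ if they are public.

\section{CONCLUDING REMARKS}

For polynomial payoffs with a generically unique optimal action, a watched attacker must take, to first order, exactly the samples needed to rule out the singular set. With a suitable randomized stopping rule, the order and allocation of those samples give the defender no further first-order advantage. Three questions remain open. One is to treat games whose optimal actions are nonunique on an open set. Another is to find the cost averaged over a beta prior, which requires estimates that are uniform near $Z$. A third is to find an efficient implementation of the optimal strategy.

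\appendices
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:struct}}\label{app:struct}

The polyhedron $\{(\xi,t):\xi\in\Delta,\ t\le(\xi^\top A(q))_j\text{ for all }j\}$ is the convex hull of its vertices $(\xi^b,t^b)$ plus the downward ray. So every $\xi\in\Delta$ is a convex combination $\sum_b\lambda_b\xi^b$ with
\begin{align*}
\ell_q(\xi)\ge\sum_b\lambda_b\,(v(q)-t^b).
\end{align*}
If $t^b=v(q)$, then $\xi^b$ is optimal. The other vertices, if there are any, have total weight at most $\ell_q(\xi)/G(q)$, where $G(q)$ is the least positive value of $v(q)-t^b$. By homogeneity this proves 3).

By Cramer's rule, the vertices are found among finitely many basic solutions, each rational in $q$. Consider the basis determinants, the slacks of all constraints at all basic solutions, and the differences $t^b-t^{b'}$. Let $D$ be the product of the numerators and denominators of those that are not identically zero. On a piece they all have constant sign, so the feasible and the optimal basic solutions do not change, and neither do their supports. The optimal ones agree almost everywhere by Assumption \ref{as}, hence throughout the piece. All factors of $D$ are bounded on $\Theta$, so $G(q)$ is at least a constant multiple of $|D(q)|$. This proves 1).

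It follows that $Z\subseteq\{D=0\}$, and regularity is an open condition. Two analytic optimal selections agree off $\{D=0\}$, hence wherever both are defined. So $f$ is well defined and analytic on each cell, with constant support. By analytic continuation from a piece, $Q_if_i=\tilde P_i$ on the cell for some coprime polynomials $\tilde P_i,Q_i$. Suppose that $Q_i$ vanishes at a point of the cell. Extending $f_i$ holomorphically shows that $\tilde P_i$ vanishes on the complex zero set of $Q_i$ near that point, and hence on an irreducible component of that set. This contradicts coprimality. Taking $Q=\prod_iQ_i$ proves 2). \QED

\subsection{Proof of Lemma \ref{lem:slow}}\label{app:slow}

There are finitely many pieces, and they are semialgebraic \cite{bcr}. Call a piece \emph{adjacent} if its closure contains $q^\circ$. The union of the adjacent pieces is dense near $q^\circ$.

\smallskip
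\noindent\textbf{1) Derivatives at $q^\circ$.} Let $\Omega$ be adjacent. We claim that for each multi-index $\alpha$ there is $C$ such that every polynomial $r$ of degree at most $n\ge1$ satisfies
\begin{align}\label{eq:markov}
|\partial^\alpha r(q^\circ)|\le Cn^C\int_\Omega|r|\,d\mu.
\end{align}
The argument follows \cite{pp}. The curve selection lemma \cite[Prop. 8.1.13]{bcr} gives a curve $\chi$, analytic near $0$, with $\chi(0)=q^\circ$ and $\chi(t)\in\Omega$ for small $t>0$. Then $|D(\chi(t))|\ge c_1t^m$ for some $m\ge1$, $c_1>0$ and all small $t>0$. Let $h$ be the Taylor polynomial of $\chi$ of degree $m$. Since $D$ is Lipschitz on $\Theta$, there are $c_2,t_0>0$ with the following property. For $0<t\le t_0$, the cube with center $h(t)$ and side $c_2t^m$ contains $\chi(t)$, avoids $\{D=0\}$, and stays in a fixed compact subset of $\Theta$. This cube therefore lies in $\Omega$.

On an interval of length $\lambda$, Markov's inequality gives $\sup|r'|\le(2n^2/\lambda)\sup|r|$ for polynomials of degree at most $n$. Applied to an antiderivative, it gives $\sup|r|\le(2(n+1)^2/\lambda)\int|r|$. Put $H(t)=(\partial^\alpha r)(h(t))$ and $t_1=t_0/(4m^2n^2)$. Using the two inequalities in each variable on the cubes, we get $|H|\le Cn^C\int_\Omega|r|\,d\mu$ on $[t_1,t_0]$. As $H$ has degree at most $mn$, Markov's inequality on $[0,t_0]$ gives
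\begin{align*}
\sup_{[0,t_0]}|H|\le\sup_{[t_1,t_0]}|H|+\tfrac12\sup_{[0,t_0]}|H|.
\end{align*}
This proves \eqref{eq:markov}.

\smallskip
\noindent\textbf{2) Negligible functions.} Let $u_i(q)=\Pb_q(N\le n,\text{ attack }i)$ and $g=\sum_iu_i$. We must bound $g(q^\circ)$, and may assume that it is positive. Each of these functions is a nonnegative combination of monomials $\prod_kq_k^{a_k}(1-q_k)^{b_k}$ of degree at most $n$. Since $q^\circ$ is an interior point,
\begin{align}\label{eq:pos}
|\partial^\alpha u_i(q^\circ)|\le C_\alpha n^{|\alpha|}u_i(q^\circ),\qquad|\partial^\alpha g(q^\circ)|\le C_\alpha n^{|\alpha|}g(q^\circ).
\end{align}

Call a germ of an analytic function at $q^\circ$ \emph{negligible} if each of its derivatives at $q^\circ$, including the value, is bounded by $Cn^C\eps$. Here $C$ may depend on the order of the derivative, but not on $n$, $\eps$ or the strategy. Negligibility is preserved by sums and by multiplication by fixed germs.

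It is also preserved by division: if $E$ is a fixed nonzero germ, $e$ is analytic and $Ee$ is negligible, then $e$ is negligible. Indeed, let $E$ vanish to order exactly $m$. Multiplication by $E$ is an injective linear map from Taylor expansions of order $k$ to those of order $k+m$, so it has a fixed linear left inverse.

By subadditivity and nonnegativity of $\ell_q$, we have $\int\ell_q(u(q))\,d\mu\le\eps$. For an adjacent piece on which $f=P/Q$, put
\begin{align*}
r_i=D\,(Qu_i-P_ig).
\end{align*}
This polynomial has degree $n+O(1)$. By \eqref{eq:eb} and \eqref{eq:markov}, it is negligible. There are three cases.

\smallskip
\noindent\textbf{3.i)} \emph{Two adjacent pieces carry different rational maps $P/Q$ and $P'/Q'$.} Choose $i$ with $QP_i'-Q'P_i\not\equiv0$. Then
\begin{align*}
Q'r_i-Qr_i'=D\,(QP_i'-Q'P_i)\,g
\end{align*}
is negligible, and so is $g$ by division.

\smallskip
\noindent\textbf{3.ii)} \emph{All adjacent pieces carry the same map $P/Q$, and some $P_i/Q$ has no analytic extension to $q^\circ$.} Let $\mathcal O$ be the Noetherian local domain of real-analytic germs at $q^\circ$, with maximal ideal $\mathfrak m$. Then $DP_i\notin DQ\,\mathcal O$. Krull's intersection theorem states that $\bigcap_k(I+\mathfrak m^k)=I$ for every ideal $I$. Hence $DP_i\notin DQ\,\mathcal O+\mathfrak m^{k+1}$ for some $k$. So there is a fixed linear combination $\Lambda$ of derivatives of order at most $k$ at $q^\circ$ that vanishes on $DQ\,\mathcal O$ and has $\Lambda(DP_i)=-1$. Since $r_i/g=DQ\,u_i/g-DP_i$, we have $\Lambda(r_i/g)=1$. By \eqref{eq:pos}, the derivatives of $1/g$ of order at most $k$ are bounded at $q^\circ$ by $Cn^k/g(q^\circ)$. Leibniz's rule now gives $1\le Cn^C\eps/g(q^\circ)$.

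\smallskip
\noindent\textbf{3.iii)} \emph{All adjacent pieces carry the same map, and it extends to an analytic map $f$ near $q^\circ$.} By continuity, $f(q)$ is optimal at every $q$ near $q^\circ$. Since $q^\circ$ is singular, some $f_i$ vanishes at $q^\circ$ without vanishing identically. Dividing $r_i$ by $DQ$ shows that $u_i-f_ig$ is negligible. Its value at $q^\circ$ is $u_i(q^\circ)$, so \eqref{eq:pos} shows that $u_i$ is negligible. Hence $f_ig$ is negligible, and so is $g$ by division. \QED

\subsection{Proof of Lemma \ref{lem:batch}}\label{app:batch}

Write $K=K_w$, and apply $\logit x=\log(x/(1-x))$ coordinatewise. Choose $1<a_1<a_2<a_3<\inf_{q\in Z}K(p,q)$. The set $U=\{q\in\Theta:K(p,q)\le a_3\}$ is compact and convex. The set $\logit U$ is also convex, because $\kl(p_k,q_k)$ is convex in $\logit q_k$. As $U$ misses $Z$, it lies in the cell of $p$. Let $U'$ be a compact neighborhood of $U$ in that cell.

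\smallskip
\noindent\textbf{1) The stopping weight.} For a function $\psi$ differentiable at $x\in\Theta$, define $y_\psi(x)\in\Theta$ by
\begin{align*}
\logit y_\psi(x)_k=\logit x_k+\partial_k\psi(x)/w_k.
\end{align*}
We construct a smooth $\psi:\mathbb R^d\to[0,a_2]$, with bounded derivatives and vanishing near $p$, such that
\begin{align}\label{eq:tilt}
\psi(x)\le a_1\quad\Longrightarrow\quad x\in U\ \text{ and }\ y_\psi(x)\in U'.
\end{align}

Let $h(x)=\min_{q\in\partial U}K(x,q)$ on $U$, and $h=0$ elsewhere. This function is Lipschitz, and $h(p)=a_3$. Thus $\psi_0=\max(a_2-h,0)$ is Lipschitz, vanishes near $p$, and equals $a_2$ outside the interior of $U$.

Let $x$ be an interior point of $U$ at which $\psi_0$ is differentiable. If $\psi_0(x)=0$, the gradient vanishes and $y_{\psi_0}(x)=x$. Otherwise, let $q\in\partial U$ attain $h(x)$. The function $K(\cdot,q)-h$ has a local minimum at $x$, so $\partial_kh(x)=w_k(\logit x_k-\logit q_k)$ and $y_{\psi_0}(x)=q$. In both cases $y_{\psi_0}(x)\in U$.

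Let $\psi$ be the convolution of $\psi_0$ with a smooth probability density supported in a ball of small radius $\rho$. If $\psi(x)\le a_1$, the Lipschitz property gives $\psi_0<a_2$ on the $\rho$-ball around $x$, so this ball lies in the interior of $U$. Then $\logit y_\psi(x)$ is within $O(\rho)$ of an average of $\logit y_{\psi_0}$ over the ball, and this average lies in the convex set $\logit U$. For small $\rho$, this proves \eqref{eq:tilt}.

\smallskip
\noindent\textbf{2) Distant parameters.} Take $n_k=\lceil w_kL\rceil$ samples of target $k$. Let $X$ be the vector of success counts, write $X/n=(X_k/n_k)_k$, and put
\begin{align*}
g(q)=\Ex_q\,e^{-L\psi(X/n)}.
\end{align*}
Let $q\in\Theta\setminus U'$. A minimizer $x$ of $\psi+K(\cdot,q)$ over $[0,1]^d$ is interior, since $\kl(\cdot,q_k)$ has infinite slope at both endpoints. The first-order condition says that $y_\psi(x)=q$. By \eqref{eq:tilt}, $\psi(x)>a_1$, so the minimum exceeds $a_1$. Since $\Pb_q(X=z)\le e^{-LK(z/n,q)}$, summing over $z$ gives
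\begin{align}\label{eq:far}
g(q)=O(L^de^{-a_1L})\qquad\text{uniformly in }q\in\Theta\setminus U'.
\end{align}

\smallskip
\noindent\textbf{3) The attack rule.} On the cell, let $f=P/Q$ as in Lemma \ref{lem:struct}, with support $S$. By the Weierstrass theorem there is a polynomial $W$ with $1-\eta/2<WQ<1$ on $U'$. Put $F_i=WP_i$ for $i\in S$ and $F_0=1-WQ$, where the index $0$ stands for abstention. These polynomials are positive on $U'$ and sum to $1$.

Let $m$ bound their degrees. Take $m$ further samples of each target, with count vector $Y$. Expansion in the Bernstein basis gives real functions $F_i^\sharp$, possibly negative, with $\Ex_qF_i^\sharp(Y)=F_i(q)$ and $\sum_iF_i^\sharp=1$. Define
\begin{align*}
\pi_i(z)=\Ex\big[e^{-L\psi(X/n)}F_i^\sharp(Y)\ \big|\ X+Y=z\big],\qquad i\in S\cup\{0\}.
\end{align*}
By sufficiency, $\pi_i$ does not depend on $q$. Moreover $\sum_i\pi_i\le1$ and $\Ex_q\pi_i(X+Y)=F_i(q)g(q)$.

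Put $x=z/n$ and $\lambda_k=\partial_k\psi(x)/w_k$. Taylor's formula gives, uniformly in $z$,
\begin{align*}
\pi_i(z)=e^{-L\psi(x)}\Big(\Ex\big[e^{\lambda\cdot Y}F_i^\sharp(Y)\mid X+Y=z\big]+O(1/L)\Big).
\end{align*}
In particular $\pi_i(z)=O(e^{-a_1L})$ if $\psi(x)>a_1$. If $\psi(x)\le a_1$, then $x\in U$. Given $z$, the $Y_k$ are independent and hypergeometric, with laws within $O(1/L)$ of $\text{Binomial}(m,x_k)$. Exponential tilting of the binomial law yields
\begin{align*}
\pi_i(z)=e^{-L\psi(x)}\Big(F_i\big(y_\psi(x)\big)\prod_k(1-x_k+x_ke^{\lambda_k})^m+O(1/L)\Big).
\end{align*}
By \eqref{eq:tilt}, the main term in parentheses is bounded away from zero. So for large $L$, all $\pi_i(z)$ with $i\in S\cup\{0\}$ are positive whenever $\psi(x)\le a_1$.

The following rule is therefore well defined. If $\psi(x)\le a_1$, attack with row $i\in S$ with probability $\pi_i(z)$. In all other events, abstain. Uniformly in $q\in\Theta$,
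\begin{align*}
u_i(q)=F_i(q)g(q)+O(e^{-a_1L}),\qquad i\in S.
\end{align*}

\smallskip
\noindent\textbf{4) Conclusion.} For $q\in U'$, the vector $(F_i(q)g(q))_{i\in S}$ is a nonnegative multiple of $f(q)$, so $\ell_q(u(q))=O(e^{-a_1L})$. For $q\notin U'$, \eqref{eq:far} gives $\ell_q(u(q))=O(L^de^{-a_1L})$. Since $a_1>1$, both bounds are below $\eps/L^2$ for small $\eps$. Because $\psi$ vanishes near $p$, we have $g\to1$ uniformly on a neighborhood $V\subseteq U$ of $p$, and so $|u|\ge1-\eta$ on $V$ for small $\eps$. Finally, if $f$ is constant on the cell, then $F_i=f_i(p)WQ$ for $i\in S$. Hence $(\pi_i(z))_{i\in S}$ is proportional to $f(p)$ for every $z$. \QED

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\noindent\textbf{1) Upper bound.} The strategy $\sigma_\eps$ plays up to $\lceil3L\rceil$ rounds, each with fresh samples. A round begins with $\lceil\sqrt L\rceil$ pilot samples of every target, with empirical means $\hat p$. Let $B=\{q\in\Theta:\|q-\hat p\|\le L^{-1/8}\}$. Call a batch \emph{admissible} if
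\begin{align*}
\text{size}\le L^2,\qquad\sup_{q\in\Theta}\ell_q(u(q))\le\eps/L^2,\qquad\inf_{q\in B}|u(q)|\ge3/4.
\end{align*}
For each of the finitely many values of $\hat p$, fix an admissible batch whose ratio $\text{size}/\inf_B|u|$ is within $1$ of the infimum over admissible batches. The round runs this batch, or abstains if there is none. If all rounds abstain, the attacker uses an $\eps/2$-safe plug-in rule.

To check safety, reveal to the defender all pilot means, the round of the attack, and the plug-in samples. These determine the sequence of sampled targets. Given that a round is reached, and given the pilots so far, its attack vector is that of an admissible batch. By homogeneity of $\ell_q$, each round contributes at most $\eps/L^2$ to the loss. Hence $\Loss\le\lceil3L\rceil\eps/L^2+\eps/2\le\eps$ for small $\eps$.

Fix a regular $p$ and $\eta\in(0,1/4)$. Choose $w$ as in Lemma \ref{lem:batch}, with $|w|\le T(p;Z)+\eta$. By Hoeffding's inequality \cite{hoef}, $p\in B$ except with probability at most $2d\exp(-2L^{1/4})$. When $p\in B$ and $\eps$ is small, $B\subseteq V$, so the batch of Lemma \ref{lem:batch} is admissible. The selected batch then has size at most $M|u(p)|$, where $M=|w|L/(1-\eta)+O(1)$.

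Let $s$ be the probability under $p$ that a round attacks. Then $s\ge2/3$ for small $\eps$, and a round uses at most $Ms+o(L)$ samples in expectation. The expected number of rounds is at most $1/s$. The plug-in rule is reached with probability at most $3^{-3L}\le\eps^3$ and uses $O(\eps^{-2})$ samples. Thus $\Ex_pN\le M+o(L)$. The strategy does not depend on $p$ or $\eta$, so letting $\eta\to0$ gives $\limsup\Ex_pN/L\le T(p;Z)$.

\smallskip
\noindent\textbf{2) Lower bound.} We use the change-of-measure inequality \cite[Lemma 1]{kcg}: for every event $E$ determined at the stopping time,
\begin{align}\label{eq:com}
\sum_k\Ex_p[N_k]\kl(p_k,q_k)\ge\kl\big(\Pb_p(E),\Pb_q(E)\big).
\end{align}
Let $p$ be regular and suppose that $\liminf\Ex_pN/L$ is finite. Pass to a sequence of $\eps$ that attains it and along which $\Ex_p[N_k]/L\to w_k$ for each $k$. For $E=\{N\le L^2\}$ we have $\Pb_p(E)\to1$. For each $q\in Z$, Lemma \ref{lem:slow} gives $\Pb_q(E)\le\eps^{1-o(1)}$. Since $\kl(a,b)\ge a\log(1/b)-\log2$, inequality \eqref{eq:com} gives $K_w(p,q)\ge1$. Hence $|w|\ge T(p;Z)$. This applies in particular to $\sigma_\eps$, which completes part 1).

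If $p$ is singular, apply Lemma \ref{lem:slow} with $n=\lfloor(2C\eps)^{-1/C}\rfloor$. Then $\Pb_p(N>n)\ge1/2$, so $\Ex_pN\ge n/2$. \QED

\subsection{Proof of Theorem \ref{thm:hid}}\label{app:hid}

We prove the bounds whenever $D(p)\ne0$. The last assertion follows from the continuity of $K_w(p,\cdot)$.

\smallskip
\noindent\textbf{1) Lower bound.} By \eqref{eq:eb}, an $\eps$-safe strategy has $\Pb_p(\text{attack }i)=f_i(p)+O(\eps)$. It therefore suffices to show that $\Pb_p(\text{attack }i,\ N\le\tau L)\to0$ whenever $0<\tau<T(p;Z_i^0)$.

By compactness, there are a finite set $Y\subseteq Z_i^0$ and $\delta>0$ such that every $w\ge0$ with $|w|\le\tau$ has $K_w(p,q)\le1-2\delta$ for some $q\in Y$. For $q\in Y$, take the running log-likelihood ratio of $p$ to $q$, and subtract $\kl(p_k,q_k)$ for each sample of target $k$. Under $\Pb_p$ this is a martingale with bounded increments. By Doob's inequality, these finitely many martingales stay below $\delta L$ up to time $\tau L$, except with probability $O(1/L)$. Outside that exception, $N\le\tau L$ implies that the final log-likelihood ratio is at most $(1-\delta)L$ for some $q\in Y$. Therefore
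\begin{align*}
\Pb_p(\text{attack }i,\ N\le\tau L)\le O(1/L)+e^{(1-\delta)L}\sum_{q\in Y}\Pb_q(\text{attack }i).
\end{align*}
The sum is $O(\eps)$ by part 3) of Lemma \ref{lem:struct}, so the right side tends to $0$.

\smallskip
\noindent\textbf{2) A nearly unbiased estimate of $f$.} Near $p$, write $f(q)=\sum_\alpha c_\alpha(q-p)^\alpha$. Choose $B\ge1$ with $\sum_{|\alpha|=j}|c_\alpha|\le B^j$ for all $j\ge1$. Put $m=\lceil L\rceil$ and $n=C_0m$, where the positive integer $C_0$ is chosen below. Take $n$ samples of each target, with count vector $z$, and let $t=\|z/n-p\|$.

For one target, let $y_1,\dots,y_n$ be its outcomes minus $p_k$, with mean $\bar y$. Let $e_j$ be their $j$th elementary symmetric polynomial. Then $e_j/\binom nj$ depends only on $z_k$ and has expectation $(q_k-p_k)^j$ under $q$. We need a bound of the type found in \cite{gy}. Since $|1+\omega|\le\exp(\mathrm{Re}\,\omega+|\omega|^2/2)$, we have
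\begin{align*}
\Big|\prod_l(1+y_l\zeta)\Big|\le\exp\big(n|\bar y||\zeta|+n|\zeta|^2/2\big),\qquad\zeta\in\mathbb C.
\end{align*}
Put $b=|\bar y|+\sqrt{j/n}$. Cauchy's estimate on the circle $|\zeta|=j/(nb)$, together with $\binom nj\ge(n/j)^j$, gives $|e_j|/\binom nj\le(e^{3/2}b)^j\le(5b)^j$.

In the Taylor polynomial of $f$ of degree $m$, replace each factor $(q_k-p_k)^j$ by its estimate, and call the result $\hat f(z)$. It vanishes off $S$, its coordinates sum to $1$, its expectation is the Taylor polynomial, and
\begin{align}\label{eq:fhat}
|\hat f-f(p)|\le\sum_{j=1}^m\Big(5B\big(t+\sqrt{j/n}\big)\Big)^j.
\end{align}
In particular, $|\hat f|\le(20B)^m$ for all $z$.

Fix $r>0$ so small that the ball $\|q-p\|\le3r$ lies in the piece of $p$, the series represents $f$ there, $2Br\le1/e$, and $\sum_{j\ge1}(20Br)^j\le\frac12\min_{i\in S}f_i(p)$. Then fix $C_0$ with
\begin{align*}
2C_0r^2\ge3+\log(20B),\qquad C_0\ge2+\max_{i\in S}T(p;Z_i).
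\end{align*}
Thus $\sqrt{m/n}\le r$, and \eqref{eq:fhat} gives $\hat f\ge f(p)/2$ coordinatewise whenever $t\le3r$. By Hoeffding's inequality, for all $q$,
\begin{align}\label{eq:dev}
\Pb_q(\|z/n-q\|\ge r)\le2d\,\eps^3(20B)^{-m}.
\end{align}

\smallskip
\noindent\textbf{3) The first two stages.} Fix $\eta\in(0,1)$, noting that $r$ and $C_0$ do not depend on it. For $i\in S$, choose $w^i\in(0,\infty)^d$ with $|w^i|\le T(p;Z_i)+\eta$ and $\inf_{q\in Z_i}K_{w^i}(p,q)>1$. Take $1<a_1<a_2$ below all these infima. The compact set $U_i=\{q:K_{w^i}(p,q)\le a_2\}$ misses $Z_i$. Optimality is a closed condition, so there is $c_0>0$ such that every optimal action at a point of $U_i$ gives row $i$ probability at least $c_0$.

Choose $\delta\in(0,r/2)$ so small that $\sum_{j\ge1}(10B\delta)^j<\eta\min_{i\in S}f_i(p)$, and that $K_{w^i}(x,q)\ge a_1$ whenever $\|x-p\|\le\delta$ and $q\notin U_i$. The second requirement can be met because convexity in $q$ reduces it to the compact set $\partial U_i$.

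\emph{Stage 1.} Select row $i\in S$ with probability $(1-\eta)f_i(p)$, and no row with probability $\eta$. If $i$ is selected, take $\lceil w^i_kL\rceil\le n$ samples of each target $k$. Attack with $i$ if all empirical means are within $\delta$ of those of $p$. Summing over counts as in \eqref{eq:far}, we get
\begin{align}\label{eq:st1}
\Pb_q(\text{Stage 1 attacks with }i)\le(n+1)^de^{-a_1L}=O(\eps)\qquad\text{for }q\notin U_i.
\end{align}

Regard these samples as the first of $n$ samples per target, and let $\hat u_i(z)$ be the conditional probability, given $z$, that Stage 1 attacks with $i$. It does not depend on $q$, and $\hat u\le(1-\eta)f(p)$. Hoeffding's inequality for sampling without replacement gives $\hat u=o(1)$ uniformly on $t\ge2\delta$. On $t\le2\delta$, dominated convergence in \eqref{eq:fhat} gives $\hat f\ge(1-\eta)f(p)$ for large $L$. Consequently, for large $L$,
\begin{align}\label{eq:dom}
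\hat u\le\hat f\qquad\text{whenever }t\le3r.
\end{align}

\emph{Stage 2.} If there has been no attack, complete the sample to $n$ per target. If $t\le r$, attack according to $(\hat f-\hat u)/(1-|\hat u|)$, which lies in $\Delta$ by \eqref{eq:dom}. Otherwise go to Stage 3.

The attack vector of the first two stages together is
\begin{align*}
\pi(q)=\Ex_q\big[\hat f\,\mathbb I\{t\le r\}+\hat u\,\mathbb I\{t>r\}\big].
\end{align*}
We claim that every $q\in[0,1]^d$ has an optimal action $\xi(q)$ with
\begin{align}\label{eq:under}
\pi(q)\le\xi(q)+O(\eps)
\end{align}
coordinatewise and uniformly in $q$. By taking limits, it suffices to treat $q\in\Theta$.

If $\|q-p\|\le2r$, then \eqref{eq:dom}, \eqref{eq:dev} and the bound on $|\hat f|$ give $\pi(q)\le\Ex_q\hat f+O(\eps)$. Also $|\Ex_q\hat f-f(q)|\le\sum_{j>m}(2Br)^j=O(\eps)$. So $\xi(q)=f(q)$ works.

If $\|q-p\|>2r$, then $\Pb_q(t\le r)=O(\eps)$ by \eqref{eq:dev}. Hence $\pi_i(q)=o(1)$ uniformly, which is below $c_0$ for small $\eps$. This settles coordinate $i$ when $q\in U_i$. When $q\notin U_i$, we have $\pi_i(q)=O(\eps)$ by \eqref{eq:st1}. Since $\pi_i=0$ off $S$, any optimal $\xi(q)$ works.

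\smallskip
\noindent\textbf{4) The last stage.} In \emph{Stage 3}, take $\lceil\eps^{-3}\rceil$ fresh samples of each target, with means $\tilde q$. Attack according to the distribution $\nu(\tilde q)$ proportional to the positive part of $\xi(\tilde q)-\pi(\tilde q)$, or arbitrarily if that part is zero. The coordinates of $\xi(\tilde q)-\pi(\tilde q)$ sum to $1-|\pi(\tilde q)|$, and its negative part is $O(\eps)$ by \eqref{eq:under}. Hence
\begin{align*}
\pi(\tilde q)+(1-|\pi(\tilde q)|)\,\nu(\tilde q)=\xi(\tilde q)+O(\eps).
\end{align*}
The map $\pi$ is $O(n)$-Lipschitz, and $\Ex_q|\tilde q-q|=O(\eps^{3/2})$. So the overall law of the attack, $\pi(q)+(1-|\pi(q)|)\Ex_q\nu(\tilde q)$, equals $\Ex_q\xi(\tilde q)+O(\eps)$. By \eqref{eq:plug} and convexity of $\ell_q$, the strategy is $O(\eps)$-safe in the hidden regime. Rescaling $\eps$ by a constant makes it $\eps$-safe and changes $L$ by $O(1)$.

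Under $p$, Stage 2 is reached with probability $\eta+o(1)$, and Stage 3 with probability $O(\eps^3)$. Therefore
\begin{align*}
\Ex_pN\le L\sum_{i\in S}f_i(p)\big(T(p;Z_i)+\eta\big)+\eta\,dC_0L+o(L).
\end{align*}
Letting $\eta\to0$ proves the upper bound. \QED

\subsection{Proof of Theorem \ref{thm:pub}}\label{app:pub}

Suppose that $f$ is constant on the cell of $p$. By the last statement of Lemma \ref{lem:batch}, revealing the samples of that batch does not change its loss. Repeat the batch up to $\lceil3L\rceil$ times and then use the plug-in rule. The calculation in Appendix \ref{app:main} gives $\limsup N_\eps^{\rm public}(p)/L\le T(p;Z)$, and Theorem \ref{thm:main} gives the matching lower bound.

If $f$ is not constant on the cell, then almost every $p$ in the cell has $D(p)\ne0$ and a nonzero derivative of $f$. We use a two-point argument of the standard kind, as in \cite{mjr}. Let $\xi$ be the law of the attack given the complete sampling history, so that $\Loss(q)=\Ex_q\ell_q(\xi)$. By \eqref{eq:eb}, an $\eps$-safe strategy has $\Ex_q|\xi-f(q)|\le C\eps$ for all $q$ near $p$. Choose $q$ with $|q-p|=O(\eps)$ and $|f(q)-f(p)|>8C\eps$. The event $\{|\xi-f(p)|\le4C\eps\}$ has probability at least $3/4$ under $p$ and at most $1/4$ under $q$. Since $\kl(p_k,q_k)=O(\eps^2)$, inequality \eqref{eq:com} shows that $\Ex_pN$ is at least a constant multiple of $\eps^{-2}$. The plug-in rule attains this order. \QED

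\end{document}
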